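# Inputs That Allow Consistent Estimation Under Large Input and Output Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**—The *maximum correntropy criterion* (MCC) keeps the error in a scalar *errors-in-variables* (EIV) model bounded when a minority of the samples contain arbitrarily large input and output outliers. The known bound does not decrease with the sample size, and it does not use the model's independence between noise and true input. We determine for which inputs this independence allows the error to be driven to zero. If the input is measured exactly apart from the outliers, consistent estimation is possible if and only if the input law is *not quasi-infinitely divisible with finite variation*. Thus Gaussian, Cauchy, uniform and balanced binary inputs allow it, while Laplace, Poisson and unbalanced binary inputs do not. When small input noise is also present, one functional of the input law bounds the unavoidable error from both sides. MCC can be inconsistent for every input and bandwidth, but *minimizing* a modulated correntropy cost gives error of order $N^{-1/2}$ when the input's characteristic function has suitable real zeros.

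## I. INTRODUCTION

Correntropy [1] is a local similarity measure that is widely used for estimation in impulsive noise. Chen, Xing, Zhao, Xu and Príncipe [2] studied it in a scalar EIV model. They bounded the error of the MCC estimate whenever more than half of the samples have small noise in both variables. Bako [3] obtained bounds for vector regressors and other kernels. These bounds stay positive however many samples are taken. The model in [2] also makes the noises independent of the true input, but the proof does not use this. One may therefore ask whether the remaining error is necessary.

Related results do not settle the question. Consistent robust regression is possible when only the output has outliers [4], [5]. For the location of a known distribution under additive outliers, the Gaussian case is treated in [6], [7], and a Fourier characterization for general distributions is given in [8]. For EIV models, Reiersøl [9] and Ben-Moshe [10] characterize identifiability when the two noises are mutually independent or jointly Gaussian. There the only troublesome scalar input is the Gaussian one. The theorem of [2], however, allows any dependence between input and output outliers, as when a single fault affects both sensors.

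In this work we answer the question for every input law, with no conditions on moments, symmetry or the dependence between the two noises. The inputs that prevent consistent estimation form a known class from the factorization theory of distributions [11], and the Gaussian law is not among them. We also bound the unavoidable error from both sides and give finite-sample rates.

Section II describes the model and the bias of MCC. Section III contains the main results, Section IV gives examples, and Section V concludes.

## II. MCC IN THE EIV MODEL WITH INDEPENDENT OUTLIERS

We observe $N$ independent copies of
$$\tilde x=x+u,\qquad d=w_0x+v, \tag{1}$$
where $w_0\in\mathbb R$ is unknown and the pair $(u,v)$ is independent of the true input $x$. With the equation noise $n=v-w_0u$, we have $d=w_0\tilde x+n$. The MCC solution with bandwidth $\sigma>0$ maximizes
$$J(w)=\mathbf E\exp\left(-\frac{(d-w\tilde x)^2}{2\sigma^2}\right).$$
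Independence does not remove its bias.

*Proposition 1*: Let $\varepsilon>0$, $0<\alpha<1/2$, and let $h$ satisfy $\mathbf E\min(1,|hx|/\varepsilon)<\alpha$. Take $z$ uniform on $[-\varepsilon,\varepsilon]$. Independently of $z$, set $(u,n)=(0,z)$ with probability $1-\alpha$ and $(u,n)=(\mu,z+h\mu)$ otherwise. Then, for every $\sigma$, the maximizers of $J$ tend to $w_0+h$ as $\mu\to\infty$.

*Proof*: Put $A(y)=\mathbf E\exp(-(z-y)^2/2\sigma^2)$. The kernel is a mixture of indicators of centered intervals, so $A$ is a mixture of symmetric trapezoids whose supports contain $[-\varepsilon,\varepsilon]$. Hence $A$ decreases to $0$ as $|y|$ grows, and $A(y)\ge(1-|y|/\varepsilon)_+A(0)$. Now
$$J(w_0+g)=(1-\alpha)\mathbf EA(gx)+\alpha\mathbf EA\big(hx+(g-h)(x+\mu)\big).$$
At $g=h$ this equals $\mathbf EA(hx)>(1-\alpha)A(0)$. The first term never exceeds $(1-\alpha)A(0)$. For each $\eta>0$, the second tends to $0$ uniformly over $|g-h|\ge\eta$. ∎

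For every input, all sufficiently small $h$ satisfy the hypothesis. We now consider arbitrary estimators.

## III. MAIN RESULTS

Fix $0<\alpha<1/2$, $\varepsilon>0$ and $\varepsilon_u\ge0$. Write $j=\sqrt{-1}$, let $\hat m$ denote the Fourier transform of a measure $m$, and read $1/0$ as $\infty$. We make one assumption on the noise.

*Assumption 1*: $\Pr(|u|\le\varepsilon_u,\ |n|\le\varepsilon)\ge1-\alpha$.

**Remark 1**: This is the population form of the majority condition in [2], as used in the proof there, with $\varepsilon=\varepsilon_v+|w_0|\varepsilon_u$. When $\varepsilon_u=0$, it says that most samples have $u=0$ and $|v|\le\varepsilon$.

A *model* consists of a slope, an input law $f$, and a law of $(u,n)$ satisfying Assumption 1. Let $\phi(s)$ and $\psi(s,t)$ be the characteristic functions of $x$ and $(u,n)$. Call $h$ *undetectable* for $f$ if some model with slope $w_0$ and input law $f$ produces the same law of $(\tilde x,d)$ as some model with slope $w_0+h$. Comparing the characteristic functions of $(\tilde x,d-w_0\tilde x)$, this means
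$$\phi(s)\psi(s,t)=\phi_1(s+ht)\,\psi_1(s+ht,t)\quad\text{for all }s,t, \tag{2}$$
where the subscript $1$ marks the second model. This condition does not involve $w_0$. Define
$$\Delta(f)=\sup\{|h|:h\text{ is undetectable for }f\}.$$
If $h$ is undetectable, then for every $N$, every estimator errs by at least $|h|/2$ with probability at least $1/2$ in one of the two models.

Let $b\in\mathbb R$, and let $\nu$ be a difference of two positive measures on $\mathbb R\setminus\{0\}$ with $\int\min(1,|y|)\,|\nu|(dy)<\infty$. Put
$$\Lambda_{b,\nu}(s)=jbs+\int(e^{jsy}-1)\,\nu(dy),\qquad 
\mathcal C_\delta(b,\nu)=\delta|b|+\int\min(1,\delta|y|)\,|\nu|(dy).$$
Let $\mathcal Q$ be the class of laws with $\phi=\exp\Lambda_{b,\nu}$ on $\mathbb R$ for some $b,\nu$. These are the quasi-infinitely divisible laws [11] with *finite variation*, meaning no Gaussian part and the integrability condition above. For $\delta>0$ and $0<R\le\infty$, set
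$$L(\delta,R)=\inf\{\mathcal C_\delta(b,\nu):\ \phi(s)=\exp\Lambda_{b,\nu}(s)\text{ for }|s|\le R\},$$
with $\inf\emptyset=\infty$. Finally, put
$$\theta=\frac{1-2\alpha}{1-\alpha},\qquad K=\log\frac4\theta,\qquad t_0=\frac{\theta}{4\varepsilon}.$$

*Theorem 1*: Let $f$ be any input law and let $h\ne0$.

(i) If $h$ is undetectable, then
$$L(\delta,R)\le8K\quad\text{for}\quad R=\frac{\theta}{8\varepsilon_u},\quad \delta=\min\left(\frac{\theta|h|}{4\varepsilon},R\right).$$

(ii) Conversely, if $|h|\varepsilon_u\le\varepsilon$ and
$$L(\delta,R)<\frac{\alpha}{16}\quad\text{for}\quad R=\frac{16}{\alpha\varepsilon_u},\quad\delta=\frac{4|h|}{\alpha\varepsilon},$$
then $h$ is undetectable, and both models can be given the input law $f$.

*Proof of (i)*: Let $\mathcal A_r$ consist of the restrictions to $[-r,r]$ of Fourier transforms of finite complex measures. Let $\|F\|_r$ be the infimum of the total variation over measures representing $F$. As a quotient of the measure algebra, $\mathcal A_r$ is a Banach algebra. Its norm dominates the supremum norm.

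For finite $r$, the triangular wave expansion
$$s=\frac{8r}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi s}{2r},\qquad|s|\le r,$$
gives $\|s\|_r\le r$. Since $e^{jsu}-1=js\int_0^ue^{jsy}dy$, it follows that $\|e^{jsu}-1\|_r\le r|u|$.

Let $|t|\le t_0$, and let $p$ be the probability of the event in Assumption 1. On that event, $\|e^{j(su+tn)}-1\|_{2R}\le\theta/2$. This includes the case $R=\infty$, in which $u=0$. Therefore
$$\left\|\frac{\psi(\cdot,t)}p-1\right\|_{2R}\le\frac\theta2+\frac{1-p}{p}\le1-\frac\theta2.$$
As $p>1/2$, the logarithmic series gives
$$\psi(s,t)=e^{\ell(s,t)}\ \ (|s|\le2R),\qquad\|\ell(\cdot,t)\|_{2R}\le\log2+\log\frac2\theta=K. \tag{3}$$
The map $t\mapsto\ell(\cdot,t)$ is norm continuous, because $\|\psi(\cdot,t)-\psi(\cdot,t')\|_{2R}\le\mathbf E|e^{jtn}-e^{jt'n}|$. Likewise $\psi_1=e^{\ell_1}$.

Take $|s|\le R$, $0\le\tau\le\delta$ and $t=\tau/h$, so that $|t|\le t_0$. Use (2) at $(s,t)$ and at $(s+\tau,0)$ to eliminate $\phi_1$. This yields
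$$\phi(s+\tau)=\phi(s)e^{D_\tau(s)}, \tag{4}$$
where
$$D_\tau(s)=\ell(s,t)-\ell_1(s+\tau,t)+\ell_1(s+\tau,0)-\ell(s+\tau,0).$$
Translation by $\tau$ multiplies a representing measure by $e^{j\tau y}$. It is therefore a contraction from $\mathcal A_{2R}$ to $\mathcal A_R$, strongly continuous in $\tau$. Hence $\tau\mapsto D_\tau$ is continuous in $\mathcal A_R$, with $D_0=0$ and $\|D_\tau\|_R\le4K$. The average $\bar D=\delta^{-1}\int_0^\delta D_\tau\,d\tau$ also has norm at most $4K$.

By (4), a zero of $\phi$ in $[-R,R+\delta]$ would propagate to $0$ in finitely many steps. So $\phi$ has a continuous logarithm $\Lambda$ on this interval, with $\Lambda(0)=0$. Continuity in $\tau$ gives $\Lambda(s+\tau)-\Lambda(s)=D_\tau(s)$, and averaging gives
$$\Lambda(s)=\frac1\delta\int_s^{s+\delta}\Lambda(y)\,dy-\bar D(s).$$
The first term has derivative $D_\delta(s)/\delta$. Thus
$$\Lambda(s)=\frac1\delta\int_0^sD_\delta(y)\,dy-\big(\bar D(s)-\bar D(0)\big),\qquad|s|\le R. \tag{5}$$

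Choose measures $m_1,m_2$ representing $D_\delta,\bar D$. Then (5) says that $\Lambda=\Lambda_{b,\nu}$ on $[-R,R]$, with the possibly complex data
$$b=\frac{m_1(\{0\})}{j\delta},\qquad\nu(dy)=\frac{m_1(dy)}{j\delta y}-m_2(dy)\quad(y\ne0).$$
These satisfy $\mathcal C_\delta(b,\nu)\le\|m_1\|+\|m_2\|$. Since $\Lambda(s)=\overline{\Lambda(-s)}$, we may replace $b$ and $\nu$ by their real parts, which does not increase $\mathcal C_\delta$. Taking the infimum over $m_1,m_2$ proves (i).

*Proof of (ii)*: Choose $\Lambda=\Lambda_{b,\nu}$ with $\phi=e^\Lambda$ on $[-R,R]$ and $\mathcal C_\delta(b,\nu)\le\alpha/16$. Put $\gamma=\alpha\varepsilon/4=|h|/\delta$ and $\Gamma(s,t)=\Lambda(s+ht)-\Lambda(s)$. We first write $e^\Gamma$ as a ratio of two characteristic functions.

We have $\Gamma=j\gamma t\,\hat m_1+\hat m_2$, where the real measures $m_1,m_2$ on $\mathbb R^2$ are now defined by
$$\hat m_1=\frac h\gamma\left(b+\int_{\delta|y|\le1}\int_0^1y\,e^{j(s+rht)y}\,dr\,\nu(dy)\right),\qquad
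\hat m_2=\int_{\delta|y|>1}\big(e^{j(s+ht)y}-e^{jsy}\big)\,\nu(dy).$$
The measure $m=|m_1|+|m_2|$ has mass at most $2\mathcal C_\delta(b,\nu)\le\alpha/8$.

Let $Y$ be standard Cauchy. Its density is $g(z)=\pi^{-1}\operatorname{Im}\omega$, where $\omega=(z-j)^{-1}$. Since $|\omega|\le1$, we have $|\operatorname{Im}\omega^{k+1}|\le(k+1)\operatorname{Im}\omega$, and so
$$|g^{(k)}|\le(k+1)!\,g.$$
Let $G$ be the law of $(0,\gamma Y)$. Then $(j\gamma t)^k\hat G$ is the transform of a real measure whose variation is at most $(k+1)!\,G$. By the binomial theorem, $\hat G\,\Gamma^k/k!$ is the transform of a real measure whose variation is at most $(k+1)\,G*m^{*k}$. Summing over $k$ gives a real measure $H$ with
$$\hat Ge^\Gamma=\hat G+\hat H,\qquad|H|\le G*\lambda,\qquad\lambda=\sum_{k\ge1}(k+1)m^{*k}.$$
The mass of $\lambda$ is $\rho\le(1-\alpha/8)^{-2}-1\le\alpha/3$.

The measure $G+H$ need not be positive. To correct this, define
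$$Z=(1-\rho)\sum_{k\ge0}\lambda^{*k},\qquad B_0=(G+H)*Z,\qquad B_1=G*Z.$$
Here $Z$ is a probability law and $B_1\ge(1-\rho)G$. By telescoping,
$$B_0\ge(G-G*\lambda)*Z=(1-\rho)G.$$
Since $\Gamma(0,0)=0$, both $B_0$ and $B_1$ are probability laws. They satisfy
$$e^{\Lambda(s)}\hat B_0(s,t)=e^{\Lambda(s+ht)}\hat B_1(s,t). \tag{6}$$

It remains to suppress the frequencies at which $\phi\ne e^\Lambda$. Let $\xi_1,\xi_2$ be independent with characteristic function $\chi(s)=(1-|s|/R)_+$. Their density is $(1-\cos Rz)/(\pi Rz^2)$, and they are taken to be $0$ if $R=\infty$. For $k=0,1$, let $(u_k,z_k)$ be a draw from $B_k$ plus the independent vector $(\xi_1+\xi_2,h\xi_2)$.

Give the first model the noise $(u,n)=(u_0,z_0)$, and the second the noise $(u,n)=(u_1,z_1-hu_1)$. Then
$$\psi(s,t)=\hat B_0(s,t)\chi(s)\chi(s+ht),\qquad\psi_1(s+ht,t)=\hat B_1(s,t)\chi(s)\chi(s+ht).$$
Hence (2) holds with $\phi_1=\phi$. It follows from (6) when $|s|,|s+ht|\le R$, and both sides vanish otherwise.

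We finally check Assumption 1. Each $B_k$ is a mixture in which $G$ has weight $1-\rho$. On that component, $u=\xi_1+\xi_2$, while $n=\gamma Y+h\xi_2$ in the first model and $n=\gamma Y-h\xi_1$ in the second. Since $|h|\varepsilon_u\le\varepsilon$, the required bounds hold if $\gamma|Y|\le\varepsilon/2$ and $|\xi_1|,|\xi_2|\le\varepsilon_u/2$. These three conditions fail with probabilities at most $\alpha/\pi$, $\alpha/(2\pi)$ and $\alpha/(2\pi)$. The total failure probability is at most $\alpha/3+2\alpha/\pi<\alpha$. ∎

We next show that $\Delta(f)$ is achievable. We use the bounded differences inequality [12] in the following form. If $U$ is the average of $N$ independent vectors of norm at most $1$ in a Hilbert space, then
$$\Pr\left(\|U-\mathbf EU\|>\frac{1+z}{\sqrt N}\right)\le e^{-z^2/2},\qquad z\ge0. \tag{7}$$

*Theorem 2*: There is an estimator $\hat w_N$, depending only on $\alpha,\varepsilon,\varepsilon_u$ and the data, such that in every model $\limsup_N|\hat w_N-w_0|\le\Delta(f)$ almost surely.

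*Proof*: We use Wolfowitz's minimum distance method [13]. Let $\Phi$ and $\Phi_N$ be the true and empirical characteristic functions of $(\tilde x,d)$, viewed in $L^2$ of the standard Gaussian measure on $\mathbb R^2$. Choose a model whose slope $w$ and data characteristic function $\Phi'$ minimize
$$\|\Phi_N-\Phi'\|+N^{-1/4}|w|$$
to within $1/N$, and let $\hat w_N$ be its slope. Searching a countable dense family makes the choice measurable.

By (7) and the Borel–Cantelli lemma, $\|\Phi_N-\Phi\|=o(N^{-1/4})$ almost surely. Comparison with the true model shows that $\hat w_N$ is bounded and $\Phi'\to\Phi$ in $L^2$. Passing to almost everywhere convergent subsequences and applying Lévy's continuity theorem, we see that the fitted data laws converge weakly to the true one.

Let $x',u',n'$ denote the fitted variables. The laws of $x'+u'$ and of $n'$ are therefore tight. Independence and Assumption 1 give
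$$\Pr(|x'|>T+\varepsilon_u)\le2\Pr(|x'+u'|>T),$$
so the laws of $x'$ and $u'$ are tight too. The event in Assumption 1 is closed. Hence every subsequential limit of the fitted models is a model with the true data law, and its slope lies within $\Delta(f)$ of $w_0$. ∎

The two theorems give the characterization.

*Corollary 1*: Let $\varepsilon_u=0$. Then
$$\Delta(f)=0\iff f\notin\mathcal Q.$$
A single estimator is strongly consistent in all models with $f\notin\mathcal Q$. If $f\in\mathcal Q$, no estimator is consistent in all models with input law $f$, even when $f$ is known.

*Proof*: If some $h\ne0$ is undetectable, Theorem 1(i) gives $L(\delta,\infty)<\infty$, so $f\in\mathcal Q$. If $f\in\mathcal Q$, dominated convergence gives $L(\delta,\infty)\to0$ as $\delta\to0$, and Theorem 1(ii) applies to all small $h$. Consistency follows from Theorem 2. ∎

With small input noise, the real zeros of $\phi$ decide the matter.

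*Corollary 2*: Let $s_0\in(0,\infty]$ be the first positive zero of $\phi$, and put $\beta=\arccos\frac{\alpha}{1-\alpha}$.

(i) If $s_0<\infty$ and $s_0\varepsilon_u<\beta$, then $\Delta(f)=0$. In particular, this holds if $x$ is symmetric, $|x|\ge c>0$ and $\varepsilon_u<c\beta/\pi$.

(ii) If $\varepsilon_u>0$ and $s_0\varepsilon_u>16/\alpha$, then $\Delta(f)>0$.

*Proof*: (i) Whenever $|s|\varepsilon_u+|t|\varepsilon<\beta$, Assumption 1 gives
$$\operatorname{Re}\psi(s,t)\ge(1-\alpha)\cos(|s|\varepsilon_u+|t|\varepsilon)-\alpha>0, \tag{8}$$
and the same holds for $\psi_1$. Equation (2) at $(s_0,0)$ yields $\phi_1(s_0)=0$. Equation (2) at $(s_0-ht,t)$ then yields $\phi(s_0-ht)=0$ for all small $t$. As $s_0$ is the first zero, $h=0$.

For the particular case we use a test function of Logan [14]. For $|x|\ge c$, taking the limit at $|x|=c$,
$$\int_0^{\pi/c}\sin(cs)\cos(sx)\,ds=\frac{c\,(1+\cos(\pi x/c))}{c^2-x^2}\le0.$$
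So the real function $\phi$ cannot be positive throughout $(0,\pi/c)$, and $s_0<\pi/c$.

(ii) Here $\phi$ has no zero on $[-R,R]$, where $R=16/(\alpha\varepsilon_u)<\infty$. By the local Wiener–Lévy theorem [15], its continuous logarithm agrees on this interval with the Fourier transform of an integrable function. Hermitian symmetry lets us take that function real. Using it as the density of $\nu$ shows that $L(\delta,R)\to0$ as $\delta\to0$. Apply Theorem 1(ii). ∎

**Remark 2**: The class $\mathcal Q$ contains the Laplace, gamma and Poisson laws. By a theorem of Cuppens [11, Thm. 3.1], whose logarithmic series we adapted in (3), it also contains every law with an atom of mass above $1/2$. It excludes the Gaussian and Cauchy laws (see Example 2) and every law whose characteristic function has a real zero. Thus, for $\varepsilon_u=0$, an input with two possible values allows consistent estimation exactly when they are equally likely.

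**Remark 3**: The strict majority is needed. Let $x$ be uniform on $\{0,1\}$, so that $f\notin\mathcal Q$, and let $(u,v)=(x',w_1x')$ with $x'$ an independent copy of $x$. Half of the samples are noise free. Yet the data law is unchanged when $w_0$ and $w_1$ are exchanged.

The estimator of Theorem 2 is not a practical algorithm. When $\phi$ has a zero, there is an explicit one. With $e_i=d_i-w\tilde x_i$ and any $\sigma>0$, define the *modulated correntropy cost*
$$V(s,w)=\frac1{N^2}\sum_{i,k=1}^N\cos\big(s(\tilde x_i-\tilde x_k)\big)\exp\left(-\frac{(e_i-e_k)^2}{2\sigma^2}\right). \tag{9}$$
At $s=0$ this is the information potential of the errors [16], which is normally maximized. Here we let $(\hat s,\hat w)$ *minimize* $V$ over the points of $N^{-1/2}\mathbb Z^2$ in $[0,S]\times[-W,W]$.

*Theorem 3*: Suppose $\mathbf E|x|<\infty$, $|w_0|\le W$ and $S\varepsilon_u<\beta$. Suppose $\phi$ has at least one zero in $[0,S]$, and its derivative is nonzero at each such zero. Then, for all $N$ and $z\ge0$,
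$$\Pr\left(|\hat w-w_0|>\frac{C(1+z)}{\sqrt N}\right)\le Ce^{-z^2/2}.$$
The constant $C$ depends only on $f,S,W,\sigma,\alpha,\varepsilon,\varepsilon_u$, and so does not depend on the outliers.

*Proof*: Let $U(t)=N^{-1}\sum_ie^{j(s\tilde x_i+te_i)}$, viewed in $L^2$ of the law $\mathcal N(0,\sigma^{-2})$. Then $V=\|U\|^2$ and, with $h=w-w_0$,
$$\mathbf EU(t)=\phi(s-ht)\,\psi(s-ht,t).$$
The set $\mathcal Z$ of zeros of $\phi$ in $[0,S]$ is finite. Let $r$ be the distance from $(s,h)$ to $\mathcal Z\times\{0\}$. We claim that, for some positive $c_1,c_2$,
$$c_1r\le\|\mathbf EU\|\le c_2r\quad\text{on }[0,S]\times[-2W,2W]. \tag{10}$$

The upper bound holds because $\phi$ is Lipschitz. For the lower bound, (8) gives $t_1>0$ such that $|\psi(s-ht,t)|$ is bounded away from zero for $|t|\le t_1$, uniformly over the rectangle and the noise laws. It remains to bound the continuous function
$$I(s,h)=\int_{-t_1}^{t_1}|\phi(s-ht)|^2dt$$
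from below. It vanishes only on $\mathcal Z\times\{0\}$, since the zeros are isolated. Near such a point $(s_*,0)$, it is at least a positive multiple of $\int_{-t_1}^{t_1}(s-s_*-ht)^2dt$, and hence of $r^2$. Compactness proves (10).

Apply (7) at each grid point, with $z+c_1\sqrt N\,r/2$ in place of $z$. The bound
$$\|U-\mathbf EU\|\le\frac{1+z}{\sqrt N}+\frac{c_1r}2$$
then holds on the whole grid, except with probability at most $e^{-z^2/2}\sum e^{-c_1^2Nr^2/8}$. This sum over the grid is bounded independently of $N$, because the mesh is $N^{-1/2}$ and $\mathcal Z$ is finite. Some grid point has $r\le\sqrt{2/N}$. Comparing the minimizer with that point, its distance $\hat r$ satisfies
$$\frac{c_1\hat r}2-\frac{1+z}{\sqrt N}\le\left(c_2+\frac{c_1}2\right)\sqrt{\frac2N}+\frac{1+z}{\sqrt N}.$$
Since $|\hat w-w_0|\le\hat r$, the result follows. ∎

**Remark 4**: The same proof covers any fixed noise sequence in which at least $(1-\alpha)N$ samples obey the bounds of Assumption 1. One takes $\psi$ to be the empirical characteristic function of that sequence.

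Without a zero, convergence can be much slower.

*Theorem 4*: Let $f=\mathcal N(0,1)$, $\varepsilon_u=0$ and $|w_0|\le W$, where $W>0$. There are $c_\alpha,C_\alpha>0$ with the following properties.

(i) Some estimator has error at most $C_\alpha\varepsilon/\sqrt{\log N}$ with probability tending to $1$, uniformly over these models.

(ii) For large $N$, every estimator has error at least $c_\alpha\varepsilon/\sqrt{\log N}$ with probability at least $1/3$ in one of these models.

*Proof*: (i) As in [6], [7], we evaluate the empirical characteristic function at a frequency of order $\sqrt{\log N}$. We have $\Phi(s,t)=\phi(s+w_0t)\psi(s+w_0t,t)$, and (3) gives $e^{-K}\le|\psi(\cdot,t_0)|\le1$ on $\mathbb R$. Hence
$$\left|\log\frac{|\Phi(-s,t_0)|}{|\Phi(s,t_0)|}-2st_0w_0\right|\le K.$$
At $s=\frac12\sqrt{\log N}$, both moduli are $N^{-1/8+o(1)}$. By (7), replacing $\Phi$ by $\Phi_N$ changes the logarithm by $o(1)$ in probability, uniformly over the models. Dividing the empirical logarithm by $2st_0$ gives the estimator.

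(ii) Fix a smooth even function $q$ that equals $s^2/2$ on $[-1,1]$, is at least $1/2$ elsewhere, and equals $1$ for $|s|\ge2$. Then $1-q$ is the transform of a real Schwartz function. By scaling, $\Lambda(s)=-T^2q(s/T)$ has the form $\Lambda_{0,\nu}$, with $\int|y|\,|\nu|(dy)=C_qT$ for a constant $C_q$.

The function $e^\Lambda-\phi-e^{-T^2}$ and its derivative have $L^2$ norms $O(e^{-T^2/4})$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its inverse transform has $L^1$ norm of the same order. Take $T^2=8\log N$. Then $e^\Lambda$ is the transform of a signed measure $f^*$ with $\|f^*-f\|=O(N^{-2})$ in total variation.

Set $\delta=\alpha/(16C_qT)$ and $h=\alpha\varepsilon\delta/4$. The construction in Theorem 1(ii) never uses positivity of the input law. It therefore gives two noise laws that satisfy Assumption 1 and for which (2) holds with $e^\Lambda$ in place of $\phi$ and $\phi_1$. Restoring $f$ changes each side by $O(N^{-2})$ in total variation. The laws of $N$ samples at slopes $0$ and $h$ are thus $O(1/N)$ apart. In one of the two models, any estimator errs by at least $h/2$ with probability at least $1/2-O(1/N)$. ∎

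## IV. ILLUSTRATIVE EXAMPLES

### A. Example 1

Consider the first experiment of [2]. There $w_0=3$ and $x$ is uniform on $[-2,-1]\cup[1,2]$, so
$$\phi(s)=\frac{2\cos(3s/2)\sin(s/2)}{s}.$$
Its only zero in $[0,2]$ is $\pi/3$, and this zero is simple.

Each noise is drawn from $\mathcal N(0,0.001)$ with probability $0.85$, so each lies in $[-0.07,0.07]$ with probability above $0.826$. By a union bound, Assumption 1 holds with $\alpha=0.35$, $\varepsilon_u=0.07$ and $\varepsilon=0.28$. For $S=2$ we have $S\varepsilon_u=0.14<1<\beta$.

Hence $\Delta(f)=0$, and minimizing (9) gives error of order $N^{-1/2}$, uniformly in the outlier amplitudes. The bound of [2] for the same experiment does not tend to zero.

### B. Example 2

Let $\phi(s)=\exp(-|s|^a)$ with $0<a\le2$. As $\varepsilon_u\to0$, with constants depending only on $a$ and $\alpha$,
$$\Delta(f)\asymp\begin{cases}\varepsilon,&a<1,\\ \varepsilon/\log(1/\varepsilon_u),&a=1\ \text{(Cauchy)},\\ \varepsilon\,\varepsilon_u^{\,a-1},&1<a\le2.\end{cases} \tag{11}$$
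For a Gaussian input the unavoidable error thus has order $\varepsilon\varepsilon_u$, whereas the bias of MCC can have order $\varepsilon$ by Proposition 1.

To prove (11), note that scaling gives $L(\delta,R)=R^aL(\delta/R,1)$. We claim that, for $0<\delta\le1$ and in the three cases respectively,
$$L(\delta,1)\asymp\delta^a,\qquad\delta\log(e/\delta),\qquad\delta. \tag{12}$$

For the upper bounds with $a<2$, write $-|s|^a=\kappa_a\int(\cos sy-1)|y|^{-1-a}dy$, where $\kappa_a>0$. The part $|y|>1$ contributes the orders in (12) to $\mathcal C_\delta$. The remaining part is smooth in $s$. On $[-1,1]$ it is therefore the transform of a Schwartz function, and it contributes $O(\delta)$. For $a=2$ there is only a smooth part.

For the lower bounds, let $F(s)=|s+\delta/2|^a-|s-\delta/2|^a$. Any pair $(b,\nu)$ in the definition of $L(\delta,1)$ gives
$$-F(s)=jb\delta+2j\int e^{jsy}\sin(\delta y/2)\,\nu(dy),\qquad|s|\le1/2.$$
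So $\|F\|_{1/2}\le2L(\delta,1)$. For $a<1$, use $F(\delta/2)=\delta^a$. For $a>1$, use $F(1/2)\ge\delta/2$. For $a=1$, the oddness of $F$ and the bound $|\int_0^Ts^{-1}\sin s\,ds|\le2$ give
$$\delta\log(e/\delta)=\int_0^{1/2}\frac{F(s)}s\,ds\le2\|F\|_{1/2}.$$

This proves (12). Since $L(R,R)\asymp R^a\to\infty$, the case $\delta=R$ of Theorem 1(i) is excluded for small $\varepsilon_u$. Substituting (12) into the two parts of Theorem 1 gives (11).

## V. CONCLUSION

In the scalar EIV model with a majority of small noises, the input law decides whether outliers independent of the input can be removed completely. Without small input noise, the inputs that prevent this are exactly the quasi-infinitely divisible laws of finite variation. With small input noise, the functional $L$ bounds the unavoidable error from both sides. A sufficiently low zero of the characteristic function makes this error vanish, and simple zeros allow estimation at rate $N^{-1/2}$. We have not optimized the dependence of the constants on $\alpha$. The finite-sample rate for a general input outside $\mathcal Q$, and the case of vector inputs, remain open.

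## REFERENCES

[1] W. Liu, P. P. Pokharel and J. C. Príncipe. Correntropy: properties and applications in non-Gaussian signal processing. *IEEE Trans. Signal Processing*, 55(11):5286–5298, 2007.

[2] B. Chen, L. Xing, H. Zhao, B. Xu and J. C. Príncipe. Robustness of maximum correntropy estimation against large outliers. arXiv:1703.08065, 2017.

[3] L. Bako. Robustness analysis of a maximum correntropy framework for linear regression. arXiv:1703.04829, 2017.

[4] T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. In *Proc. ICML*, 2021.

[5] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.

[6] T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38, 2010.

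[7] S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Information Theory*, 2025.

[8] I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.

[9] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18:375–389, 1950.

[10] D. Ben-Moshe. Identification of linear regressions with errors in all variables. *Econometric Theory*; arXiv:1404.1473.

[11] A. Lindner, L. Pan and K. Sato. On quasi-infinitely divisible distributions. arXiv:1701.02400, 2017.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

[13] J. Wolfowitz. The minimum distance method. *Annals of Mathematical Statistics*, 28:75–88, 1957.

[14] B. F. Logan. Extremal problems for positive-definite bandlimited functions II: eventually negative functions. *SIAM J. Mathematical Analysis*, 14, 1983.

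[15] Y. Katznelson. *An Introduction to Harmonic Analysis*, 3rd ed., Chapter VIII. Cambridge University Press, 2004.

[16] J. C. Príncipe. *Information Theoretic Learning: Renyi's Entropy and Kernel Perspectives*. Springer, 2010.
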